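# Learning One Total Variation Parameter: A Tight Worst-Case Bound on Operator Products

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Problem Formulation
3. Hiding a Search Problem in Linear Systems
4. Realising the Search Problem with Total Variation
5. Conclusions and Future Work

## 1 Introduction

Many imaging tasks require a signal $u\in\mathbb R^n$ to be recovered from measurements $y\approx Bu$. A common reconstruction is the solution of

$$\min_u\ \tfrac12\|Bu-y\|_2^2+\alpha R(u)+\tfrac\lambda2\|u\|_2^2, \tag{1}$$

where $R$ is a smoothed total variation (TV). Bilevel optimisation selects $\alpha$ by minimising the reconstruction error on $N$ training pairs. Each gradient of this upper level objective requires $N$ reconstructions and $N$ linear solves.

Power and Pawley (2021) study two ways of lowering this cost for one-dimensional signals. One recycles Krylov subspaces between linear systems, and the other computes the gradient only to a prescribed accuracy. Both save work in their experiments, and recycling has since been developed by Ehrhardt, Gazzola, and Scott (2024). Power and Pawley also observe that, with one parameter, the sign of the gradient already identifies a descent direction. How much can such ideas save in principle?

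The natural baseline is bisection on that sign, with every subproblem solved from scratch. Let $\kappa$ bound the condition number of $H=B^\top B+\lambda I$. For a tolerance that is polynomially small in $n$, bisection takes $O(\log n)$ steps. Each step needs $2N$ solves, and each solve needs $O(\sqrt\kappa\log n)$ products with $H$. There appears to be room for improvement, since all the solves share one matrix and the parameter values converge geometrically. Indeed, for upper level gradient descent, warm starts remove the logarithmic cost of the inner solves (Ji, Yang, and Liang 2021; Arbel and Mairal 2022).

This report proves that the baseline is optimal up to a constant factor. When $H$ is available only through products, finding an approximately stationary TV parameter takes

$$\Theta\big(N\sqrt\kappa\,\log^2 n\big)$$

products in the worst case. The result concerns bounded signals, fixed smoothing and a fixed bracket for $\alpha$. It holds for large $n$, for $\kappa\ge10^4$, for $N$ and $\kappa$ up to a small power of $n$, and for tolerances between any fixed inverse power of $n$ and 1. The lower bound allows randomisation and unlimited memory. It therefore covers recycling, warm starts, adaptive accuracies and subsampling of the training set, in any combination. For a quadratic regulariser, we show that $O(N\sqrt\kappa\log^{3/2}n)$ products suffice, so TV is strictly harder to tune in this model.

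The closest lower bounds treat individual factors. One positive definite system needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products. This is classical for deterministic methods (Nemirovsky and Yudin 1983). Following Braverman et al. (2020), it was proved for randomised methods by Dereziński, Epperly, and Meyer (2026) and by Shamir (2026). A stationary point of a smooth univariate function needs $\Omega(\log(1/\varepsilon))$ evaluations (Chewi, Bubeck, and Salim 2022). These bounds cannot simply be multiplied, because one product may carry information about every parameter value and every training pair.

The bilevel lower bounds of Ji and Liang (2021) and Chen, Ji, and Zhang (2026) use purpose-built objectives with a growing number of upper level variables. Regularisation paths have also been used to study the computational cost of the Lasso and its tuning, with the matrix given explicitly (Mairal and Yu 2012; Sharma 2026). To our knowledge, the $\sqrt\kappa\log^2n$ bound for a single parameter is new even when $N=1$.

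Section 2 states the lower bound and proves the upper bounds. Section 3 constructs a search problem in which each comparison effectively costs $N$ accurate linear solves. Section 4 realises this problem inside (1), and Section 5 discusses limitations and open questions.

## 2 Problem Formulation

### 2.1 Learning the TV regularisation parameter

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\log$ is the natural logarithm. We use the twice differentiable Huber regulariser from the case study of Power and Pawley (2021), with smoothing parameter $\gamma=1$:

$$R(u)=\sum_{k=1}^{n-1}\rho(u_{k+1}-u_k),\qquad \rho(x)=\begin{cases}x^2-|x|^3/3,&|x|\le1,\\ |x|-1/3,&|x|>1.\end{cases}$$

Fix $\lambda\in[0,1]$. For training pairs $(y_i,u_i^\star)$, put $f_i=B^\top y_i$. Up to a constant, the lower level objective (1) is

$$E_i(u;\alpha)=\tfrac12u^\top Hu-f_i^\top u+\alpha R(u).$$

Writing $\hat u_i(\alpha)$ for its minimiser, the upper level problem is

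$$\min_{\alpha\in[3,4]}L(\alpha),\qquad L=\frac1N\sum_{i=1}^NL_i,\qquad L_i(\alpha)=\tfrac12\|\hat u_i(\alpha)-u_i^\star\|^2. \tag{2}$$

**Definition 2.1** (Problem class). Problem (2) belongs to $\mathcal P(n,N,\kappa)$ if

$$I\preceq H\preceq\kappa I,\qquad \|u_i^\star\|_\infty,\ \|H^{-1}f_i\|_\infty\le13\ \text{ for all } i,\qquad L'(3)<0<L'(4).$$

Other smoothing parameters $\gamma$ and convexity constants $\mu$ correspond to rescaling $u$ by $\gamma$, $H$ by $\mu$ and $\alpha$ by $\mu\gamma$.

### 2.2 The cost of an algorithm

**Definition 2.2** (Algorithm). An algorithm is given $n,N,\kappa,\lambda$ and all the vectors $f_i,u_i^\star$. It adaptively requests products $v\mapsto Hv$ and returns some $\alpha\in[3,4]$. It may be randomised. Storage and all other computations are free and exact.

A gradient or Hessian-vector product of any $E_i$, at any $u$ and $\alpha$, costs one product. Operations involving only $R$, including its proximal map, cost nothing. In particular, the methods of Power and Pawley (2021) fit this definition.

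**Theorem 2.3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le N\le n^c$ and $10^4\le\kappa\le n^c$. For every algorithm that uses at most*

$$c\,N\sqrt\kappa\,\log^2n$$

*products, there is a problem in $\mathcal P(n,N,\kappa)$ on which, with probability at least $1-n^{-c}$, the output satisfies both*

$$|L'(\alpha)|>1\qquad\text{and}\qquad L(\alpha)>\min_{[3,4]}L+1.$$

*The problem can be chosen so that $L$ is decreasing to the left, and increasing to the right, of an interval of length at most $n^{-c}$.*

The difficulty therefore does not come from distant local minima. The proof occupies Sections 3 and 4.

### 2.3 Solving the problem without reusing information

**Proposition 2.4.** *Let $n\ge2$ and $0<\varepsilon\le1$. On $\mathcal P(n,N,\kappa)$, bisection with all solves started from zero finds $\alpha$ with $|L'(\alpha)|\le\varepsilon$ using $O(N\sqrt\kappa\log(n/\varepsilon)\log(\kappa n/\varepsilon))$ products.*

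*Proof.* We have $\|\nabla R\|\le2\sqrt n$ and $0\preceq\nabla^2R\preceq8I$, and $\nabla^2R$ is 16-Lipschitz (Power and Pawley 2021, Sections 2.4 and 4.5.1). Thus $E_i$ is 1-strongly convex and $(\kappa+32)$-smooth. The optimality condition gives $\|\hat u_i\|=O(\sqrt n)$ and

$$\hat u_i'=-\big(H+\alpha\nabla^2R(\hat u_i)\big)^{-1}\nabla R(\hat u_i),\qquad L_i'=(\hat u_i-u_i^\star)^\top\hat u_i'. \tag{3}$$

As a function of $(\hat u_i,\alpha)$, the expression for $L_i'$ is $O(n)$-Lipschitz on $\|\hat u_i\|=O(\sqrt n)$. Since $\|\hat u_i'\|\le2\sqrt n$, the function $L'$ is $O(n^{3/2})$-Lipschitz.

Likewise, a lower level error $\delta_1$, and a residual $\delta_2$ in the Hessian system with right-hand side $\hat u_i-u_i^\star$, cause an error $O(n\delta_1+\sqrt n\,\delta_2)$ in $L_i'$. Accelerated gradient descent and conjugate gradients therefore evaluate $L'$ to within $\varepsilon/2$ using $O(N\sqrt\kappa\log(\kappa n/\varepsilon))$ products.

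Evaluate $L'$ at the midpoint of the current bracket, and stop if the estimate has modulus at most $\varepsilon/2$. Otherwise its sign is correct and the bracket can be halved. After $O(\log(n/\varepsilon))$ halvings, $|L'|\le\varepsilon$ throughout the bracket. □

For $n^{-a}\le\varepsilon\le1$, with $a$ fixed, this matches Theorem 2.3.

### 2.4 A comparison: quadratic regularisation

**Proposition 2.5.** *Replace $R$ by $\frac12u^\top\Lambda u$, where $0\preceq\Lambda\preceq8I$ is known, and keep the other assumptions of Proposition 2.4. Then $O(N\sqrt{\kappa\log(n/\varepsilon)}\,\log(\kappa n/\varepsilon))$ products suffice.*

*Proof.* For complex $\alpha$ within distance 1 of $[3,4]$, we have $\|(H+\alpha\Lambda)^{-1}\|\le1$. Hence

$$\hat u_i=H^{-1}f_i-\alpha(H+\alpha\Lambda)^{-1}\Lambda H^{-1}f_i$$

and its derivative are holomorphic there and have norm $O(\sqrt n)$. Cauchy's estimate gives $|L^{(k+1)}|/k!\le C_0n$ on $[3,4]$ for all $k$, with an absolute constant $C_0\ge1$.

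Take $k=1+\lceil\sqrt{\log_2(2C_0n/\varepsilon)}\rceil$. Evaluate $L'$ to accuracy $2^{-k-1}\varepsilon$ as before, stopping whenever an estimate has modulus at most $\varepsilon/2$. Perform $k$ bisections, then interpolate the estimates at $k$ equally spaced points of the bracket, including its ends. The interpolant changes sign. The Lebesgue constant of these points is at most $2^k$, so at a root of the interpolant in the bracket,

$$|L'|\le C_0n\,2^{-k^2}+\varepsilon/2\le\varepsilon.$$

At most $2k$ evaluations have been used. □

## 3 Hiding a Search Problem in Linear Systems

### 3.1 Introduction

This section involves no regularisation. We construct a unimodal sequence whose minimum cannot be found without reading logarithmically many entries. Each entry is then stored as a sum of $N$ bilinear forms in the solutions of linear systems. The main task is to show that sharing work between these systems does not help.

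Let $J=2^\ell$ exceed a sufficiently large absolute constant, and suppose that $N\le J$ and $10^4\le\kappa\le J$. Set

$$d=J^{10},\qquad\omega=J^{-10},\qquad\tau=J^{-12},\qquad\theta=10/\sqrt\kappa.$$

Let $\mathcal I=\{-1,\dots,J\}$ and $\mathcal B=\{(j,k)\in\mathcal I^2:|j-k|\le2\}$, so that $|\mathcal B|\le6J$. We identify $\mathbb R^{\mathcal B}$ with the $\mathcal I\times\mathcal I$ matrices supported on the band $\mathcal B$, equipped with the Frobenius inner product.

Three standard facts will be used. Here $\Xi$ is an $a\times b$ standard Gaussian matrix with $a\le b$.

- **(F1)** With probability at least $1-2e^{-x^2/2}$, the singular values of $\Xi$ lie within $\sqrt a+x$ of $\sqrt b$ (Davidson and Szarek 2001, Theorem II.13).
- **(F2)** With probability at least $1-2e^{-x}$, a $\chi^2_k$ variable lies within $2\sqrt{kx}+2x$ of $k$ (Laurent and Massart 2000, Lemma 1).
- **(F3)** For the Wishart matrix $W=\Xi\Xi^\top$ and a fixed unit vector $v$, we have $Wv=\chi v+\sqrt\chi\,g$, where $\chi\sim\chi^2_b$ and $g$ is standard Gaussian in $v^\perp$. The matrix $W-Wvv^\top W/\chi$ is Wishart on $v^\perp$ with $b-1$ degrees of freedom. This matrix, $\chi$ and $g$ are independent (Muirhead 1982, Theorem 3.2.10).

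### 3.2 A unimodal sequence

Given a target $j^\star\in\{0,\dots,J-1\}$, set $\nu_{j^\star}=0$ and $\nu_{-1}=\nu_J=J$. For any other $j$, let $\mathcal D$ be the largest dyadic block of $\{0,\dots,J-1\}$ that contains $j$ but not $j^\star$. Let $\mathcal D'$ be its sibling block, which contains $j^\star$, and put

$$\nu_j=|\mathcal D|-1+\operatorname{dist}(j,\mathcal D').$$

The values on $\mathcal D$ run from $|\mathcal D|$ to $2|\mathcal D|-1$, and the blocks grow strictly on each side of the target. Hence $0\le\nu_j\le J$, and $\nu$ increases by at least 1 at every step away from $j^\star$.

**Lemma 3.1.** *A deterministic procedure that adaptively reads at most $\ell/10$ entries of $\nu$ identifies at most $\sqrt J$ of the $J$ targets correctly.*

*Proof.* We may assume that it makes exactly $r=\lfloor\ell/10\rfloor$ reads, all in $\{0,\dots,J-1\}$. The value $\nu_j$ is determined by $j$ and the length of the common binary prefix of $j$ and $j^\star$. Let $k_t$ be the largest such length among the first $t$ reads.

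The sequence $k_1\le\dots\le k_r$ determines all the answers. The first answer is determined by $k_1$. Inductively, the first $t-1$ reads determine the first $\min(k_{t-1}+1,\ell)$ bits of $j^\star$. The next index either departs from these known bits, which determines its prefix length, or has prefix length $k_t$.

The number of possible outputs is therefore at most $\binom{\ell+r}{r}\le(11e)^{\ell/10}\le2^{\ell/2}$. □

### 3.3 Storing the sequence in two random matrices

Let $\Xi$ be a $d\times\lceil(1+\theta)d\rceil$ standard Gaussian matrix. Define

$$W=\frac{18}{\theta^2d}\,\Xi\Xi^\top,\qquad\text{conditioned on}\qquad2I\preceq W\preceq0.8\kappa I.$$

By (F1) with $x=\theta\sqrt d/10$, the singular values of $\Xi$ lie in $[\theta\sqrt d/3,\,2.1\sqrt d]$ with probability at least $1/2$. So the conditioning event has probability at least $1/2$.

Label the first $N(J+2)$ coordinates of $\mathbb R^d$ by pairs $(i,j)$, with $1\le i\le N$ and $j\in\mathcal I$. Let $F$ consist of the corresponding columns of the identity, and let $X=W^{-1}F$ have columns $x_{ij}$. For $G\in\mathbb R^{d\times d}$, define $Z(G)\in\mathbb R^{\mathcal B}$ by

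$$Z(G)_{jk}=\sum_{i=1}^Nx_{ij}^\top Gx_{ik}.$$

Fix $W$. Under the *reference law*, $G$ is standard Gaussian and $Y=Z(G)+\tau\xi$, with $\xi$ an independent standard Gaussian element of $\mathbb R^{\mathcal B}$. Write $\mathbb P_\beta$ for the Gaussian law of $G$ conditional on $Y=\beta$.

Under the *planted law*, we draw $W$, draw an independent uniform target $j^\star$, and then draw $G\sim\mathbb P_\beta$ with $\beta_{jk}=\omega\nu_j$.

**Lemma 3.2.** *For every $W$ and $j^\star$, the density of $\mathbb P_\beta$ with respect to the standard Gaussian law is at most $\exp(4J^7)$. With $\mathbb P_\beta$-probability at least $1/2$,*

$$\|G\|\le3J^5\qquad\text{and}\qquad|Z(G)_{jk}-\omega\nu_j|\le\omega/J\ \text{ for all }(j,k)\in\mathcal B. \tag{4}$$

*Proof.* The reference covariance $\Sigma_0$ of $Z(G)$ satisfies $\langle C,\Sigma_0C\rangle=\|X(I_N\otimes C)X^\top\|_F^2$. The singular values of $X$ lie in $[1/J,1]$, so $J^{-4}I\preceq\Sigma_0\preceq JI$. By Bayes' formula and $\|\beta\|_F^2\le6\omega^2J^3$, the density is at most

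$$\det(I+\Sigma_0/\tau^2)^{1/2}\exp\big(\|\beta\|_F^2/(2\tau^2)\big)\le(1+J^{25})^{3J}\exp(3J^7)\le\exp(4J^7).$$

Together with (F1), this bounds the probability of $\|G\|>3J^5$ by $2\exp(4J^7-d/2)$.

Under $\mathbb P_\beta$, the array $Z(G)$ is Gaussian, with covariance at most $\tau^2I$ and mean $\beta-\tau^2(\Sigma_0+\tau^2I)^{-1}\beta$. This mean is within $\tau^2J^4\|\beta\|_F\le\omega/(2J)$ of $\beta$. As $\omega/(2J)=J\tau/2$, the second condition in (4) fails with probability at most $12J\exp(-J^2/8)$. □

A *probe* at $v\in\mathbb R^d$ returns $(Wv,Gv,G^\top v)$. We consider procedures making

$$Q\le\frac{N\sqrt\kappa\log^2J}{3000} \tag{5}$$

probes, so that $Q\le J^2$. To bound the average success probability, it suffices to treat deterministic procedures. By linearity, we may also assume that the probes $v_1,\dots,v_Q$ are orthonormal. Let $P_t$ be the orthogonal projector onto $\{v_1,\dots,v_t\}^\perp$.

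### 3.4 Few systems can be solved accurately

A small singular value of $P_QX$ means that some combination of the solutions $x_{ij}$ almost lies in the span of the probes. The next lemma limits the number of such combinations. Its use of Wishart Schur complements follows Braverman et al. (2020).

**Lemma 3.3.** *Under the planted law, with probability at least $1-1/J$, the matrix $P_QX$ has at most $3\theta Q/\log J$ singular values below $J^{-2}$.*

*Proof.* First let $W$ be unconditioned, and let $G$ be independent of $W$ and held fixed. Define

$$W_0=W,\qquad W_t=W_{t-1}-\frac{W_{t-1}v_tv_t^\top W_{t-1}}{v_t^\top W_{t-1}v_t},\qquad F_t=W_tX.$$

Then $0\preceq W_t\preceq W$, $W_t=W_tP_t$ and $F_0=F$. The first $t-1$ answers determine $W-W_{t-1}$, so observing $Wv_t$ amounts to observing $W_{t-1}v_t$. Applying (F3) inductively gives

$$F_t=\big(I-(v_t+g_t/\sqrt{\chi_t})\,v_t^\top\big)F_{t-1}. \tag{6}$$

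Conditional on the past, $\chi_t$ is chi-squared with $\lceil(1+\theta)d\rceil-t+1$ degrees of freedom, and $g_t$ is standard Gaussian in the range of $P_t$.

Let $\Omega_t$ be the orthogonal projector onto the range of $(I-v_tv_t^\top)F_{t-1}$. It is determined by the past and has rank at most $2J^2$. We have $\theta d\ge10J^{9.5}$ and $\theta^2d\ge100J^9$. Thus (F2), with $x=2J^8$, shows that

$$d\le\chi_t\le(1+2\theta)d,\qquad\|\Omega_tg_t\|^2\le\theta^2d,\qquad\|(I-\Omega_t)g_t\|^2\ge(1-\theta)d \tag{7}$$

for all $t\le Q$, except with probability $\exp(-J^8)$. Now average over a standard Gaussian $G$. By Lemma 3.2, conditioning $W$ and planting $G$ multiply the failure probability by at most $2\exp(4J^7)$. Hence (7) holds under the planted law with probability at least $1-1/J$.

Assume (7), and take any nonzero subspace of the range of $F_{t-1}$. It has an orthonormal basis $b_1,\dots,b_k$ with $b_2,\dots,b_k\perp v_t$. Write $b_1=av_t+w$, with $w\perp v_t$. The map in (6) fixes $b_2,\dots,b_k$ and sends $b_1$ to $w-ag_t/\sqrt{\chi_t}$.

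The vectors $w,b_2,\dots,b_k$ are orthogonal and lie in the range of $\Omega_t$. So the squared distance from the image of $b_1$ to the span of $b_2,\dots,b_k$ is at least

$$\|w\|^2-2|a|\|w\|\theta+a^2\frac{1-\theta}{1+2\theta}\ \ge\ 1-4\theta\ \ge\ e^{-6\theta},$$

where we used $a^2+\|w\|^2=1$ and $\theta\le1/10$. Each step thus multiplies $k$-dimensional volume by at least $e^{-3\theta}$, whatever the value of $k$. Since $F_0$ is an isometry, $F_Q$ multiplies the volume on every subspace by at least $e^{-3\theta Q}$.

Finally, $F_Q=W_QP_QX$ and $\|W_Q\|\le J$. If $P_QX$ has $k$ singular values below $J^{-2}$, then $F_Q$ has norm at most $1/J$ on a $k$-dimensional subspace. Therefore $J^{-k}\ge e^{-3\theta Q}$. □

### 3.5 Few entries can be read

A procedure might try to learn about many entries at once by solving for combinations of the $x_{ij}$. The bilinear forms outside the band mask such attempts. To make this precise, define symmetric operators $\Sigma_t$ and $\Pi_t$ on $\mathbb R^{\mathcal B}$ by

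$$\langle C,\Sigma_tC\rangle=\|P_tX(I_N\otimes C)X^\top P_t\|_F^2,\qquad\Pi_t=(\Sigma_t+\tau^2I)^{-1}.$$

Call $j\in\mathcal I$ *exposed at time $t$* if the diagonal entry of $\Pi_t$ at some $(j,k)\in\mathcal B$ exceeds $J^{12}$. Since $\Sigma_t$ decreases with $t$, an exposed index remains exposed.

**Lemma 3.4.** *If $P_tX$ has $m$ singular values below $J^{-2}$, then at most $10m/N$ indices are exposed at time $t$.*

*Proof.* Suppose otherwise. Then one residue class modulo 5 contains exposed indices $j_1,\dots,j_r$, with $2m/N<r\le J$. Let $k_1,\dots,k_r$ be second indices that witness their exposure. For every $C\in\mathbb R^{\mathcal B}$, the submatrix with rows $j_a$ and columns $k_a$ is diagonal.

Draw $C\sim\mathcal N(0,\Pi_t)$. Since $\operatorname{tr}(\Sigma_t\Pi_t)\le6J$, we have $\langle C,\Sigma_tC\rangle\le12J$ with probability at least $1/2$. Each $C_{j_ak_a}$ has standard deviation above $J^6$, so its modulus is below $J^5/2$ with probability at most $0.4/J$. Consequently some $C$ satisfies

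$$\langle C,\Sigma_tC\rangle\le12J\qquad\text{and}\qquad\min_a|C_{j_ak_a}|\ge J^5/2.$$

For this $C$, at least $Nr>2m$ singular values of $I_N\otimes C$ are $J^5/2$ or larger.

Let $U$ project onto the right singular vectors of $P_tX$ with singular values at least $J^{-2}$. The matrix $U(I_N\otimes C)U$ differs from $I_N\otimes C$ by a matrix of rank at most $2m$, so its norm is at least $J^5/2$. It follows that

$$\langle C,\Sigma_tC\rangle\ge J^{-8}\|U(I_N\otimes C)U\|_F^2\ge J^2/4>12J,$$

which is a contradiction. □

It remains to show that unexposed entries have almost no effect on the answers. Likelihood comparisons for adaptive products with planted Gaussian matrices were used by Simchowitz, El Alaoui, and Recht (2018). Here we compare the true answers with those of a simulator that reads only exposed entries.

**Proposition 3.5.** *Under the planted law, a procedure satisfying (5) outputs $j^\star$ with probability at most $2J^{-1/2}$.*

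*Proof.* Fix $W$. The first $t$ answers determine $G-P_tGP_t$. Under the reference law, rotational invariance and induction on $t$ show that the remaining block $P_tGP_t$ is conditionally standard Gaussian on the range of $P_t$. Hence $Y$ has a conditional Gaussian density $\varrho_t$, with some mean $\mu_t$ and covariance $\Pi_t^{-1}$. The matrix $\Pi_t$ is determined *before* answer $t$ is received.

By Bayes' formula, the law of answer $t$ under $\mathbb P_\beta$, given the past, has density $\varrho_t(\beta)/\varrho_{t-1}(\beta)$ with respect to its reference law. Differentiating the reference identity $\mathbb E[\varrho_t(\beta)\mid\text{past}]=\varrho_{t-1}(\beta)$ in $\beta$ gives

$$\mathbb E_\beta[\Pi_t(\beta-\mu_t)\mid\text{past}]=\Pi_{t-1}(\beta-\mu_{t-1}).$$

For any $\delta\in\mathbb R^{\mathcal B}$, we also have

$$\log\frac{\varrho_t(\beta)}{\varrho_t(\beta-\delta)}=\tfrac12\langle\delta,\Pi_t\delta\rangle-\langle\delta,\Pi_t(\beta-\mu_t)\rangle.$$

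Subtract the same identity at time $t-1$ and take conditional expectations. The Kullback-Leibler divergence between the conditional laws of answer $t$ under $\mathbb P_\beta$ and $\mathbb P_{\beta-\delta}$ is then

$$\tfrac12\langle\delta,(\Pi_t-\Pi_{t-1})\delta\rangle\le\tfrac12\langle\delta,\Pi_t\delta\rangle. \tag{8}$$

Now consider a simulator that knows $W$ and can read entries of $\nu$. At step $t$, it reads the entries exposed at time $t$. It forms $\beta^{(t)}$, which equals $\beta$ on the exposed rows and is zero elsewhere. It then draws answer $t$ from its conditional law under $\mathbb P_{\beta^{(t)}}$.

The array $\delta=\beta-\beta^{(t)}$ is supported on unexposed rows, and $\Pi_t$ is positive definite. Hence

$$\langle\delta,\Pi_t\delta\rangle\le(6J\cdot\omega J\cdot J^6)^2=36J^{-4}.$$

By (8) and the chain rule, the divergence between the true and simulated transcripts is at most $18QJ^{-4}\le18J^{-2}$. Pinsker's inequality bounds their total variation distance by $3/J$. This holds for every $W$ and $j^\star$.

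Consider the event that the output is $j^\star$ and at most $\ell/10$ indices are exposed. Once $W$ and its random numbers are fixed, the simulator is a deterministic procedure for reading $\nu$. Stopping it when it would exceed $\ell/10$ reads, Lemma 3.1 shows that the event has simulated probability at most $J^{-1/2}$. Its true probability is thus at most $J^{-1/2}+3/J$.

By Lemmas 3.3 and 3.4 and (5), with true probability at least $1-1/J$ the number of exposed indices is at most

$$\frac{30\theta Q}{N\log J}\le\frac{\log J}{10}\le\frac\ell{10}.$$

The success probability is therefore at most $J^{-1/2}+4/J\le2J^{-1/2}$. □

## 4 Realising the Search Problem with Total Variation

### 4.1 Introduction

We now build a problem of the form (2) whose stationary points reveal $j^\star$, and for which two probes simulate one product with $H$. The regulariser and the loss are prescribed, so only the operator and the training data may be chosen.

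The construction rests on the identity

$$\rho(x)=x-\tfrac13+\tfrac13(1-x)_+^3\qquad(x\ge0). \tag{9}$$

A difference between neighbouring pixels acts as a switch: it produces a quadratic force when it falls below 1. We arrange for many switches to turn on at different values of $\alpha$ and combine their forces into splines. These select the systems from Section 3 that matter at each $\alpha$.

For a vector $z$, write $q(z)=z_+^2$ entrywise. The symbol $\circ$ denotes the entrywise product, and $\mathbf 1$ is a vector of ones.

### 4.2 Encoding the sequence with splines

Let $\alpha_k=3+k/J$. For $j\in\mathcal I$, define the quadratic B-spline

$$\phi_j(\alpha)=\tfrac{J^2}2\big[(\alpha-\alpha_{j-1})_+^2-3(\alpha-\alpha_j)_+^2+3(\alpha-\alpha_{j+1})_+^2-(\alpha-\alpha_{j+2})_+^2\big]. \tag{10}$$

These functions are nonnegative and sum to 1 on $[3,4]$. The support of $\phi_j$ is $[\alpha_{j-1},\alpha_{j+2}]\subset(2,5)$. Its derivative is bounded by $J$ and is $2J^2$-Lipschitz.

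Take a finer grid $\vartheta_l=2+lh$, where $h=J^{-20}$ and $0\le l\le3/h$. It contains all the knots in (10). Let $p=N(3/h+1)$, and label the coordinates of $\mathbb R^p$ by pairs $(i,l)$. Define $\Gamma,\tilde\Gamma\in\mathbb R^{d\times p}$ as follows, with all unspecified entries zero:

- $\Gamma_{(i,j),(i,l)}$ is the coefficient of $(\alpha-\vartheta_l)_+^2$ in (10);
- $\tilde\Gamma_{(i,j),(i,l)}=[\phi_j(\vartheta_l+h)-2\phi_j(\vartheta_l)+\phi_j(\vartheta_l-h)]/h$.

Both matrices have zero row sums, so $\Gamma\mathbf 1=\tilde\Gamma\mathbf 1=0$.

For training pair $i$, let $\vartheta^{(i)}\in\mathbb R^p$ equal $\vartheta_l$ at $(i,l)$ and 5 elsewhere. For $\alpha\in[3,4]$, put $r=\alpha\mathbf 1-\vartheta^{(i)}$. Call $\pi\in[0,1]^p$ an *approximate indicator* if $\pi_a=1$ whenever $r_a\ge h/2$ and $\pi_a=0$ whenever $r_a\le-h/2$. With $M_0=\tilde\Gamma^\top W^{-1}GW^{-1}\Gamma$, define

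$$D_i=2\alpha\,r_+^\top M_0\,q(r)+\alpha^2\pi^\top M_0\,q(r)+2\alpha^2\,r_+^\top M_0\,r_+. \tag{11}$$

Up to a positive factor, this will be the leading term of $L_i'(\alpha)$.

**Lemma 4.1.** *Assume (4). For any approximate indicators, which may depend on $i$ and $\alpha$,*

$$\sum_iD_i\le-J^{-9}\ \text{ on }[3,\alpha_{j^\star}],\qquad\sum_iD_i\ge J^{-9}\ \text{ on }[\alpha_{j^\star+1},4].$$

*Proof.* Fix $i$. The vectors $\Gamma q(r)$, $2\Gamma r_+$, $\tilde\Gamma r_+$ and $\tilde\Gamma\pi$ vanish outside the rows $(i,j)$, $j\in\mathcal I$. In row $(i,j)$, the first two equal $\phi_j(\alpha)$ and $\phi_j'(\alpha)$. The third is the piecewise linear interpolant of $\phi_j$ on the fine grid, and so equals $\phi_j(\alpha)+O(J^2h)$. The fourth is a convex combination of the slopes of that interpolant on fine intervals within distance $h$ of $\alpha$, and so equals $\phi_j'(\alpha)+O(J^2h)$.

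Since $|x_{ij}^\top Gx_{ik}|\le3J^5$, $N\le J$ and $\sum_k(\phi_k+|\phi_k'|)=O(J)$, we obtain

$$\sum_iD_i=\Phi'(\alpha)+O(J^{10}h),\qquad\Phi(\alpha)=\alpha^2\sum_{i,j,k}\phi_j(\alpha)\phi_k(\alpha)\,x_{ij}^\top Gx_{ik}.$$

The product $\phi_j\phi_k$ vanishes identically unless $(j,k)\in\mathcal B$. Hence (4) gives

$$\Phi'=\omega(\alpha^2V)'+O(\omega),\qquad V=\sum_j\nu_j\phi_j.$$

On $[3,4]$ we have $0\le V\le J$, and $V'$ is piecewise linear with $V'(\alpha_j)=J(\nu_j-\nu_{j-1})$. Thus $V'\le-J$ on $[3,\alpha_{j^\star}]$ and $V'\ge J$ on $[\alpha_{j^\star+1},4]$. Therefore $(\alpha^2V)'=\alpha^2(V'+2V/\alpha)$ is at most $-3J$ on the first interval and at least $3J$ on the second. The claim follows because $\omega J=J^{-9}$ and both error terms are $O(J^{-10})$. □

### 4.3 Constructing the operator and the training set

Let $\bar u\in\mathbb R^n$ consist of one zero, followed by $2p+2d+1$ cells equal to

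$$(-12,\,-\tfrac12,\,\tfrac12,\,12),$$

followed by at least one zero, filling the remaining length. We assign a different cell to each of the following vectors, which vanish outside their own cell.

- The columns of $A_+,A_-\in\mathbb R^{n\times p}$ have the pattern $(0,1,-1,0)$. Their cells are the *switch cells*.
- The columns of $U_1,U_2\in\mathbb R^{n\times d}$ have the pattern $\frac12(1,-1,-1,1)$.
- The vector $b$ has the pattern $\frac14(1,0,0,-1)$.

Put $A=[A_+\ A_-]$, $S=(A_++A_-)/2$, $T=(A_+-A_-)/2$ and $o=\mathbf 1/\sqrt n$. The columns of $[S\ U_1\ U_2\ T]$, together with $o$ and $b/\|b\|$, are orthonormal.

Let $\sigma,s>0$ be small. Define $H_0$ to have the matrix

$$\begin{pmatrix}2I&\sigma\Gamma^\top&0&0\\ \sigma\Gamma&W&\sigma G^\top&0\\0&\sigma G&W&\sigma\tilde\Gamma\\0&0&\sigma\tilde\Gamma^\top&2I\end{pmatrix} \tag{12}$$

on the range of $[S\ U_1\ U_2\ T]$, and to equal $2I$ on its orthogonal complement. Then set

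$$K_1=S\mathbf 1b^\top+b\mathbf 1^\top S^\top+T\mathbf 1o^\top+o\mathbf 1^\top T^\top,\qquad H=H_0+(\tfrac12I+sK_1)^{-1}-2I.$$

The training data are

$$u_i^0=\bar u-sS\vartheta^{(i)},\qquad f_i=Hu_i^0,\qquad u_i^\star=u_i^0+n^{1/4}o.$$

A product $Hv$ can be formed from probes at $U_1^\top v$ and $U_2^\top v$. Moreover, $U_1^\top u_i^0=U_2^\top u_i^0=0$, so the inputs $f_i$ and $u_i^\star$ do not depend on $W$, $G$ or $j^\star$.

Below, $O^*(x)$ denotes a quantity of norm at most $J^ax$, where $a$ is an absolute constant that does not depend on $\sigma$, $s$ or $n$. We take $\sigma,s\le J^{-a_0}$, for a sufficiently large absolute constant $a_0$.

Assume (4). The matrix $H$ differs by $O^*(\sigma+s)$ from one with spectrum in $[2,0.8\kappa]$, so $\frac32I\preceq H\preceq\kappa I$. The problem therefore arises from (1), with $B=(H-\lambda I)^{1/2}$ and $y_i=B^{-1}f_i$. The entries of $u_i^0$ and $u_i^\star$ have modulus at most 13.

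Because $\Gamma\mathbf 1=\tilde\Gamma\mathbf 1=0$, the matrix $H_0$ acts as $2I$ on $\operatorname{span}(S\mathbf 1,T\mathbf 1,b,o)$, which contains the range of $K_1$. Thus

$$K:=H^{-1}=H_0^{-1}+sK_1.$$

We have $T^\top K_1S=0$. In the Neumann series for the inverse of (12), the corner block first appears at third order. This gives

$$M:=-4\,T^\top KS=\sigma^3M_0+O^*(\sigma^4). \tag{13}$$

### 4.4 Estimating the upper level gradient

**Lemma 4.2.** *Assume (4). For each $i$ and $\alpha\in[3,4]$, there is an approximate indicator for which*

$$L_i'(\alpha)=2n^{1/4}s^4\sigma^3\big[D_i+O^*(\sigma+s\sigma^{-3})\big]+O^*(1).$$

*Proof.* We omit the index $i$ from the signals.

*Step 1: locating the reconstruction.* Define a convex, twice continuously differentiable function $\tilde R$ by modifying some terms of $R$. For each jump of $\bar u$ with modulus at least $11.5$, replace $\rho(x)$ by $\pm x-\frac13$, according to the sign of that jump. For the middle difference of each switch cell, use the right-hand side of (9) for all real $x$.

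On every cell, $\nabla\tilde R(u)$ has the form $(-2,x,-x,2)$. On a switch cell, $x$ is the corresponding entry of $q(z)$, where $z=(z^+,z^-)=\mathbf 1+A^\top u$. Since $\tilde R$ is also invariant under adding constants,

$$\nabla\tilde R(u)=Aq(z)+w,$$

where $\|w\|_\infty\le2$, $b^\top w=-1$, and $w$ is orthogonal to $o$ and to the columns of $S,T,U_1,U_2$. In particular, $Kw=w/2-sS\mathbf 1$.

Let $u$ minimise the lower level objective with $\tilde R$ in place of $R$. Then

$$u=u^0-\alpha KAq(z)-\tfrac\alpha2w+\alpha sS\mathbf 1. \tag{14}$$

Apply $A^\top$, using $A_\pm^\top S=I$ and $A^\top\bar u=-\mathbf 1$. With $z=s\zeta$, we find

$$\zeta=(r,r)-s\alpha A^\top KA\,q(\zeta). \tag{15}$$

Take the inner product with $q(\zeta)$. Since $K\succ0$ and the entries of $r$ are at most 2, this gives $\sum_a(\zeta_a)_+^3\le2\sum_a(\zeta_a)_+^2$. Hölder's inequality yields $\zeta_+=O^*(1)$, and then (15) yields $\zeta=(r,r)+O^*(s)$.

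By (14), $\|u-\bar u\|_\infty\le4+O^*(s)\le5$. The large jumps therefore keep their signs and have modulus above 1. The middle differences $1-z_a$ of the switch cells are positive. Hence $\tilde R=R$ near $u$, and $u=\hat u(\alpha)$.

*Step 2: differentiating the mean of the reconstruction.* We have $Ko=o/2+sT\mathbf 1$ and $T^\top A_\pm=\pm I$. Thus (14) gives

$$-o^\top(\hat u-u^0)=s^3\alpha\,\mathbf 1^\top\big(q(\zeta^+)-q(\zeta^-)\big). \tag{16}$$

The map $\alpha\mapsto\hat u$ is continuously differentiable by (3). Differentiating (15) gives

$$\zeta'=\mathbf 1-sA^\top KA\big(q(\zeta)+2\alpha\,\zeta_+\circ\zeta'\big),$$

and so $\zeta'=\mathbf 1+O^*(s)$. Let $\Delta=\zeta^+-\zeta^-$. Since $A_+-A_-=2T$ and $A(x,x)=2Sx$, we obtain

$$\Delta=s\alpha Mq(r)+O^*(s^2),\qquad\Delta'=sM\big(q(r)+2\alpha r_+\big)+O^*(s^2). \tag{17}$$

There is $\pi\in[0,1]^p$ with $(\zeta^+)_+-(\zeta^-)_+=\pi\circ\Delta$. If $|r_a|\ge h/2$, then both $\zeta_a^\pm$ have the sign of $r_a$. So $\pi$ can be chosen to be an approximate indicator. It follows that

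$$q(\zeta^+)-q(\zeta^-)=2r_+\circ\Delta+O^*(s^2),$$

$$\big(q(\zeta^+)-q(\zeta^-)\big)'=2\pi\circ\Delta\circ(\zeta^+)'+2(\zeta^-)_+\circ\Delta'=2\pi\circ\Delta+2r_+\circ\Delta'+O^*(s^2).$$

Differentiating (16), and then substituting (17), (13) and (11), gives

$$\begin{aligned}-o^\top\hat u'&=2s^3\big[r_+^\top\Delta+\alpha\pi^\top\Delta+\alpha r_+^\top\Delta'+O^*(s^2)\big]\\&=2s^4\sigma^3\big[D_i+O^*(\sigma+s\sigma^{-3})\big].\end{aligned}$$

*Step 3: bounding the rest of the gradient.* By the definition of $u^\star$,

$$L_i'=(\hat u-u^0)^\top\hat u'-n^{1/4}o^\top\hat u'.$$

The signal $u^0$ has $O(p+d)$ nonzero differences, so $\nabla R(u^0)=O^*(1)$, however large $n$ is. Strong convexity gives $\|\hat u-u^0\|\le4\|\nabla R(u^0)\|$. By (3),

$$\|\hat u'\|\le\|\nabla R(\hat u)\|\le\|\nabla R(u^0)\|+8\|\hat u-u^0\|.$$

The first term of $L_i'$ is therefore $O^*(1)$. □

### 4.5 Proof of the lower bound

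*Proof of Theorem 2.3.* Choose $\sigma=J^{-a_1}$ and then $s=J^{-a_2}$, with absolute constants $a_1,a_2$ large enough that the error inside the bracket in Lemma 4.2 is at most $J^{-11}$. Summed over the training set, these errors are at most $J^{-10}$.

By Lemmas 4.1 and 4.2, there is an absolute constant $a_3\ge1$ such that, whenever $n\ge J^{a_3}$, all the cells fit into the signal and (4) implies

$$L'\le-2J\ \text{ on }[3,\alpha_{j^\star}],\qquad L'\ge2J\ \text{ on }[\alpha_{j^\star+1},4]. \tag{18}$$

The problem then belongs to $\mathcal P(n,N,\kappa)$, and $L$ is monotone on either side of an interval of length $1/J$.

Given large $n$, let $J$ be the largest power of two with $J^{a_3}\le n$, so that $J\ge n^{1/(2a_3)}$. Take $c=1/(24000a_3^2)$. Then $N,\kappa\le n^c\le J$. An algorithm using at most $cN\sqrt\kappa\log^2n$ products is simulated by a procedure satisfying (5). On inputs where (4) fails, we enforce the same budget and allow an arbitrary output.

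From the output $\alpha$, form $\hat\jmath=\lfloor J(\alpha-3)\rfloor$. Suppose that (4) holds, and that $|L'(\alpha)|\le1$ or $L(\alpha)\le\min L+1$. By (18), $\alpha$ is within $1/(2J)$ of $[\alpha_{j^\star},\alpha_{j^\star+1}]$, and hence $|\hat\jmath-j^\star|\le1$.

Applying Proposition 3.5 to each of the outputs $\hat\jmath-1$, $\hat\jmath$ and $\hat\jmath+1$ bounds the probability of this event by $6J^{-1/2}$. By Lemma 3.2, condition (4) has probability at least $1/2$. So there is a fixed triple $(W,G,j^\star)$ satisfying (4) on which the algorithm meets either criterion with probability at most $12J^{-1/2}$. For large $n$, this is at most $n^{-c}$. □

## 5 Conclusions and Future Work

### 5.1 Conclusions

Section 3 showed that a unimodal sequence can be stored in random matrices so that locating its minimum needs $\Omega(N\sqrt\kappa\log^2J)$ probes. Section 4 transferred this bound to the one-parameter TV problem, keeping the regulariser and the squared loss unchanged.

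Together with Proposition 2.4, this determines the worst-case number of products with $H$ as $\Theta(N\sqrt\kappa\log^2n)$, in the parameter range of Theorem 2.3 and for $n^{-O(1)}\le\varepsilon\le1$. In this setting, no combination of recycling, inexact gradients, warm starts and stochastic gradients improves on cold-started bisection by more than a constant factor. For quadratic regularisers, Proposition 2.5 saves a factor of order $\sqrt{\log n}$.

### 5.2 Future Work

The constant $c$ given by the proof is very small, and the hard operators are specially constructed. The theorem is therefore consistent with the savings that Power and Pawley (2021) observe for blurring and subsampling. It shows that a guarantee of savings growing with $n$ needs further assumptions on the operator or the data. It remains open whether convolution structure, or a random noise model, is enough.

Our model gives access to $B^\top B$ and $B^\top y_i$, which covers gradient and Hessian-vector methods. We have not proved the bound for algorithms that use $B$, $B^\top$ and $y_i$ separately.

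Finally, the construction relies on $\rho$ being exactly affine beyond the smoothing threshold. It would be interesting to know whether an analytic smoothing such as $\sqrt{x^2+\gamma^2}$ is cheaper to tune, and whether Proposition 2.5 can be improved.
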